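# Sharp Limits on Blocking by a Slow Defender against Two or More Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender with speed $\nu<1$ and capture radius $r$ protects a point target in the plane by covering it before a unit-speed attacker arrives. By blocking, it can win even when it is late in the straight-line race. This paper determines how much of that advantage survives against $m\ge2$ attackers that start from a common point and observe the defender's current heading. For every $\nu$ and every initial separation, we find the exact largest distance from the target at which the defender can win. This distance does not depend on $m$, and a straight run attains it. As $\varepsilon=1-\nu\to0$, the largest lateness that the defender can overcome is $(1+o(1))\,r\sqrt{\varepsilon\ln(1/\varepsilon)}$, whereas it exceeds $r/2$ against one attacker. Two attackers enforce this bound, and curved open-loop paths attain it against any number of attackers.

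## I. Introduction

Target-defense games go back to Isaacs [1]. When the defender is the slower player, its capture disk acts as a moving obstacle, and the attacker may have to slide along the boundary. Such constrained motion was analyzed by Hagedorn and Breakwell [2]. Later work treats containment by several slow pursuers [3], perpetual defense of a region [4], and a slow but more maneuverable guard [5]. Cooperating attackers have been studied against a turret [6] and against a faster defender [7]. Open-loop reach-avoid games have been studied computationally [8].

Our starting point is the game of Das, Dorothy, Bell and Shishika [9], in which one slow defender wins by covering a point target. Pachter, Casbeer and Garcia [10] had considered a defender that runs straight to the target. In [9], the defender divides its speed between approaching the target and blocking a single attacker, and the computed winning region is larger than that of the straight run.

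We ask how far this improvement can be extended to a defender that faces several attackers, or that cannot observe its opponent. The attackers start together, so the additional ones have no positional advantage. There are three results.

1. For every speed ratio, a pincer by two attackers limits the defender's maximum range to exactly that of the straight run (Theorem 1).
2. When the attackers start on the capture circle at a fixed angle $\theta\in(0,\pi)$ from its rear point, the barrier for every $m\ge2$ lies at the defender-to-target distance
$$
r\left[\frac{1+\cos\theta}{\varepsilon}+\Big(\sin\frac\theta2+o(1)\Big)\sqrt{\frac{\ln(1/\varepsilon)}{\varepsilon}}\right]
$$
as $\varepsilon=1-\nu\to0$ (Theorems 2 and 3). The first term comes from the race alone.
3. Over all initial states, blocking two or more attackers is worth a time $(1+o(1))\,r\sqrt{\varepsilon\ln(1/\varepsilon)}$. The same holds for an open-loop defender against one attacker (Theorem 4). By comparison, the straight run gains order $r\varepsilon\ln(1/\varepsilon)$, and feedback against one attacker gains more than $r/2$.

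To our knowledge these limits are new. The proofs use neither the numerical barrier nor the smooth-transition conjecture of [9].

Section II states the game, and Section III gives elementary winning conditions. Section IV analyzes the pincer. Section V proves the matching asymptotic bounds, and Section VI compares them with the straight run and the one-attacker game.

## II. Problem Formulation

The target $T$ is the origin of the plane. The defender $D$ and the attackers $A_1,\dots,A_m$ have measurable velocities
$$
\dot{\mathbf x}_D=\mathbf v,\quad \|\mathbf v\|=\nu\in(0,1),\qquad \dot{\mathbf x}_{A_i}=\mathbf a_i,\quad\|\mathbf a_i\|=1 .
$$
We take $r=1$. For general $r$, multiply all lengths and times by $r$. Write $\rho=\|\mathbf x_D\|$ and $\rho_i=\|\mathbf x_{A_i}\|$. Initially $\rho>1$, and all attackers are at one point, at distance $R\ge1$ from $D$.

An attacker is removed if its distance from $D$ drops below $1$. The game stops when $\rho=1$. The attackers win if one of them reaches $T$ before then, and the defender wins otherwise. As in the constrained phase of [9], the attackers may use the defender's past and current headings. We say that *the attackers win from a state* if they have such a non-anticipative strategy that beats every defender control.

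A *contact state* has $R=1$. It is described by $\rho$ and $\theta=\pi-\angle TDA\in[0,\pi]$. A state is *collinear* if $D$ lies on the segment between the attackers and $T$. Throughout,
$$
\varepsilon=1-\nu,\quad \varepsilon'=\varepsilon/\nu,\quad k=\sqrt{1-\nu^2},\quad \Lambda=\ln(1/\varepsilon),\quad h=\sqrt{\varepsilon\Lambda}.
$$

The *lead* of $A_i$ is $\xi_i=\rho-\rho_i$. The defender's *lateness* in the straight-line race against $A_i$ is
$$
\Phi_i=\frac{\rho-1}{\nu}-\rho_i=\xi_i-1+\varepsilon'(\rho-1).\tag{1}
$$
We omit the index when the attackers coincide.

The *value of blocking*, $G_m(\nu)$, is the supremum of $\Phi$ over the initial states from which $m$ attackers do not win. Similarly, $G_{\rm open}$ is the supremum over the states from which some fixed defender path beats every attacker path. We write $G_{\rm line}$ when that path must be the straight run.

## III. Dominance Conditions

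Measure each agent's heading counterclockwise, that is, to the left, from its own line of sight to $T$. Let $\gamma\in(-\pi,\pi]$ be the heading of $D$ and $\psi_i$ that of $A_i$. Then
$$
\dot\rho=-\nu\cos\gamma,\qquad \dot\Phi_i=\cos\psi_i-\cos\gamma.\tag{2}
$$
In a contact state, the law of cosines gives
$$
\xi\le-\cos\theta,\qquad \xi=-\cos\theta+O(1/\rho).\tag{3}
$$

**Lemma 1.**

(i) *If $\Phi\le0$, the straight run wins against any number of attackers.*

(ii) *An uncaptured attacker with $\xi_i\ge1$ wins by moving straight to $T$.*

(iii) *If $\Phi>0$, attackers moving straight to $T$ either win or reach a contact state with lateness at least $\Phi$.*

*Proof.* Part (i) is immediate. In (ii), $\dot\xi_i\ge\varepsilon$, and the distance from $D$ is at least $\xi_i$. In (iii), $\dot\Phi=1-\cos\gamma\ge0$, and $\Phi>0$ forces $\rho>1$. ∎

An attacker can move relative to $D$ in any unit direction $\mathbf t$ by using the unit velocity
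$$
\mathbf a=\mathbf v+g(\mathbf v\cdot\mathbf t)\,\mathbf t,\qquad g(s)=\sqrt{k^2+s^2}-s.\tag{4}
$$
The function $g$ is convex and decreasing, with $g(0)=k\ge\sqrt\varepsilon$ and $g(\nu)=\varepsilon$. When $\mathbf t$ is tangent to the capture circle, (4) is the sliding motion of [2], [4], [9].

## IV. The Pincer

Let $\ell(R)$ be half the perimeter of the convex hull of the point $(-R,0)$ and the ellipse $x^2+y^2/k^2\le1$. Define
$$
\tau(R)=\frac{\ell(R)+\nu(R+1)}{k^2},\qquad \rho^*(R)=1+\nu\,\tau(R).
$$
In particular,
$$
\rho^*(1)=1+\frac{2\nu\,(E(\nu)+\nu)}{1-\nu^2},\qquad E(\nu)=\int_0^{\pi/2}\sqrt{1-\nu^2\cos^2x}\,dx .
$$

**Theorem 1 (Exact Range).** *Let $\nu\in(0,1)$ and $R\ge1$. If $\rho>\rho^*(R)$, two attackers win, whatever their bearing from $D$. If $\rho\le\rho^*(R)$ and the state is collinear, the straight run wins against any number of attackers.*

*Proof.* **The straight run.** Let $\mathbf v=(\nu,0)$, and let $\mathbf y$ be an attacker's position relative to $D$, with $\mathbf y(0)=(-R,0)$. The condition $\|\dot{\mathbf y}+\mathbf v\|=1$ gives
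$$
k^2=\sqrt{\dot y_1^2+k^2\dot y_2^2}+\nu\dot y_1.\tag{5}
$$
To win, the attacker must reach a relative position $(y_1,0)$ with $y_1>1$. The curve $(y_1,k|y_2|)$ and its mirror image then form a closed curve that surrounds the ellipse and passes through $(-R,0)$. Its length is at least $2\ell(R)$. Integrating (5), the attacker needs more time than $\tau(R)$. This proves the second claim.

**A reference path.** Still with $\mathbf v=(\nu,0)$, let $\bar{\mathbf y}$ go from $(-R,0)$ along the upper tangent to the unit circle, and then along the circle to $(1,0)$. By (5), this takes time $\tau=\tau(R)$. Write
$$
\bar{\mathbf y}=\bar R\,(-\cos\bar\beta,\sin\bar\beta),\qquad p=-\dot{\bar R},\qquad q=\bar R\,\dot{\bar\beta}>0 .
$$
The angle $\bar\beta$ increases from $0$ to $\pi$. On the circle, $p=0$ and $q=g(\nu\sin\bar\beta)$. On the tangent segment, $\bar\beta<\pi/2$, both components of $\dot{\bar{\mathbf y}}$ are positive, and
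$$
0\le p=\|\dot{\bar{\mathbf y}}\|\sqrt{1-\bar R^{-2}}\le\|\dot{\bar{\mathbf y}}\|\sqrt{1-R^{-2}}=\dot{\bar y}_1<1-\nu .
$$

**The strategy.** Now let $\mathbf v(t)$ be arbitrary. Both attackers stay at distance $\bar R(t)$ from $D$ and spend their remaining speed tangentially, one clockwise and one counterclockwise. This is feasible because $\sup p+\nu<1$.

Let $2\beta$ be the angle that has opened between them. Choose axes at each instant so that their radial and tangential directions are
$$
\mathbf e_\pm=(-\cos\beta,\pm\sin\beta),\qquad \mathbf t_\pm=(\sin\beta,\pm\cos\beta).
$$
With $\mathbf v=(v_1,v_2)$, $n=p+v_1\cos\beta$ and $d=v_2\sin\beta$, we have
$$
2\bar R\dot\beta=\sqrt{1-(n-d)^2}+\sqrt{1-(n+d)^2}-2v_1\sin\beta.\tag{6}
$$
We claim that at $\beta=\bar\beta$ the right side is at least $2q$ for every $\mathbf v$.

On the circle, it equals
$$
g(\mathbf v\cdot\mathbf t_+)+g(\mathbf v\cdot\mathbf t_-)\ge2g(v_1\sin\beta)\ge2g(\nu\sin\beta)=2q .
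$$

On the segment, the sum of the square roots is even and concave in $n$. Replacing $v_1$ by $|v_1|$ therefore cannot increase (6), so assume $v_1\ge0$. Put $z=q+v_1\sin\beta>0$. Since $(p+\nu\cos\beta)^2+(q+\nu\sin\beta)^2=1$,
$$
n^2+z^2=1-v_2^2-2(\nu-v_1)\dot{\bar y}_1\le1-v_2^2 .
$$
Also $z\cos\beta-n\sin\beta=\dot{\bar y}_2>0$, so $d^2(1+n^2/z^2)\le v_2^2$. Hence
$$
(n\mp d)^2+(z\pm nd/z)^2=n^2+z^2+d^2(1+n^2/z^2)\le1 .
$$
The square roots in (6) thus sum to at least $2z$, which proves the claim.

The right side of (6) is Lipschitz in $\beta$, so $\beta\ge\bar\beta$ by Gronwall's inequality. The attackers therefore meet on the far side of $D$ by time $\tau$. By continuity, at some time $t\le\tau$ one of them lies on the ray from $D$ through $T$. At that time $\rho-1>\nu(\tau-t)$.

If this attacker is between $D$ and $T$, Lemma 1(ii) applies. If it is beyond $T$, its distance from $T$ is
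$$
\bar R-\rho<\bar R-1\le\tau-t<(\rho-1)/\nu .
$$
It then reaches $T$ before the capture disk can touch the line through $T$ perpendicular to that ray. ∎

Put $S(x)=\sqrt{1-\nu^2\cos^2x}$. On $[0,\pi]$ we have $0\le S(x)-\sin x\le k^2/(k+\sin x)$. Thus $E(\nu)-1=O(\varepsilon\Lambda)$ as $\varepsilon\to0$, and
$$
\varepsilon'(\rho^*(1)-1)=2+\frac{2(E(\nu)-1)}{1+\nu}=2+O(\varepsilon\Lambda).\tag{7}
$$

## V. The Blocking Game

Away from collinear states, the defender can still profit from a detour. One attacker, however, can drop behind the disk at a cost of about $1-\cos\theta$ in time, and then cut across the inside of the detour. This cost limits the extra length of the defender's path. We first construct a path within that limit and then show that no defender strategy does asymptotically better.

By reflection, assume that the attackers start to the left of the defender's line of sight.

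### A. Defender's Open-Loop Path

**Theorem 2 (Defender Win Condition).** *Fix $\theta\in(0,\pi)$ and $\eta>0$. For all sufficiently small $\varepsilon$, and every contact state with angle $\theta$ and*
$$
\Phi\le(\sin(\theta/2)-\eta)\,h,
$$
*some fixed defender path wins against any number of attackers, even if they know it in advance.*

*Proof.* Let $\rho_0,\Phi_0$ be the initial values. By Lemma 1(i), assume $\Phi_0>0$. Choose $W\in(0,1-\cos\theta)$ with $\sqrt{W/2}>\sin(\theta/2)-\eta$.

**The path.** Parametrize the path by its remaining length $s\in[0,L]$. Extend it by a unit segment, $s\in[-1,0]$, that ends at $T$. Let the direction of travel $\mathbf u(s)$ have angle
$$
\Gamma(s)=-\frac{\lambda}{\sqrt{\max(s,\varepsilon^{-1/2})}},\qquad\lambda=2\sqrt{W/\Lambda}.
$$
The path turns right with curvature $K(s)=\frac\lambda2s^{-3/2}$ for $s>\varepsilon^{-1/2}$, and is straight afterwards. For $L$ of order $1/\varepsilon$,
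$$
\int_{-1}^L\tfrac12\Gamma^2\,ds=W+o(1).
$$
By continuity, some $L=\rho_0+O(1)$ makes the chord of the extended path have length $\rho_0$. Rotate the path so that this chord joins $D$ to $T$. By (1) and (3),
$$
\varepsilon'L=1+\cos\theta+\Phi_0+O(\varepsilon).\tag{8}
$$

For $s'\le s$ we have $|\Gamma(s')-\Gamma(s)|\le|\Gamma(s')|$. The component of $T-\mathbf x_D$ along $\mathbf u(s)$ is therefore at least $s+1-W-o(1)$. On the straight part it equals $s+1$. In particular, it exceeds $1$ whenever $s>0$.

Let $(x,y)$ be an attacker's coordinates relative to $D$, along $\mathbf u$ and to its left. The angle between $\mathbf u(L)$ and the chord is $O(\rho_0^{-1}\int|\Gamma|)=o(\sqrt\varepsilon)$. So initially $x=-\cos\theta+o(\sqrt\varepsilon)$ and $y>0$.

**An attacker that drops behind.** Suppose $x\le-1$ at some $s$. The attacker's distance from $T$ is then at least $s+2-W-o(1)$. By (8), the defender finishes within time
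$$
s/\nu=s+\varepsilon's\le s+1+\cos\theta+o(1).
$$
This is smaller, so the attacker loses.

**An attacker that stays on the left.** Otherwise, a winning attacker first reaches $x=1$ at some $s_*>0$. Until then $|x|<1$, so avoiding capture requires $y\ge\sqrt{1-x^2}$. Moreover,
$$
\dot x=\mathbf a\cdot\mathbf u-\nu-\nu Ky\le\varepsilon-\nu Ky .
$$
Put $w=1-x$ and $f(s)=\varepsilon's-w(s)$. Since $\dot s=-\nu$,
$$
f'(s)\ge K(s)\sqrt{w(2-w)}\ge0\qquad(s_*<s<L).
$$
We have $f(s_*)=\varepsilon's_*>0$, and (8) gives $f(L)=\Phi_0+o(\sqrt\varepsilon)\le h$. Hence $s_*\le h/\varepsilon'$ and $0\le f\le h$.

On $J=[\varepsilon^{-1/2}\Lambda,\ 1/(\varepsilon\Lambda)]\subset[s_*,L]$, it follows that $w=(1+o(1))\varepsilon s=o(1)$. Therefore
$$
\Phi_0+o(\sqrt\varepsilon)\ge(1-o(1))\int_J\frac\lambda2s^{-3/2}\sqrt{2\varepsilon s}\,ds=(1-o(1))\sqrt{W/2}\;h .
$$
This contradicts the choice of $W$. ∎

### B. Attackers' Security Strategy

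**Theorem 3 (Attacker Win Condition).** *Fix $\eta>0$. For all sufficiently small $\varepsilon$, two attackers win from every contact state, with any $\theta\in[0,\pi]$, that satisfies*
$$
\Phi\ge(\sin(\theta/2)+\eta)\,h .
$$

*Proof.* Let $\delta_0\le0.1$ be a positive number, to be chosen in terms of $\eta$. The letters $c,C$ denote absolute positive constants. For fixed $\eta$ and $\delta_0$, all $o(\cdot)$ terms are uniform in the initial state, the defender's control and time.

Let $\rho_0,\theta_0,\Phi_0$ be the initial values, and put $B=1-\cos\theta_0$. By Lemma 1(ii) and Theorem 1, assume $\theta_0<\pi$ and $\rho_0\le\rho^*(1)$. Then (1), (3) and (7) give
$$
1+\cos\theta_0+\Phi_0\le\varepsilon'(\rho_0-1)\le2+O(\varepsilon\Lambda).\tag{9}
$$
In particular, $\eta h/\varepsilon'\le\rho_0\le3/\varepsilon$ and $\theta_0^2\ge2B\ge\sqrt\varepsilon$.

Take the first axis of a fixed frame along the defender's initial line of sight. Let $\vartheta$ denote the polar angle about $T$, increasing to the agents' left, with $\vartheta_D(0)=0$. An agent's line of sight then has direction $-\vartheta$, and
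$$
\dot\vartheta_D=\nu\sin\gamma/\rho,\qquad\dot\vartheta_i=\sin\psi_i/\rho_i .
$$
Put $b(x)=\arccos(\nu\cos x)$. This function is 1-Lipschitz, and $b(x)\ge x-\arccos\nu$ on $[0,\pi]$.

**Step 1: The strategies.** While $|\xi_1|<1$, let $P$ be the point on the left half of the capture circle at distance $\rho_1$ from $T$. Initially $P=A_1$. Define
$$
\varphi=\angle TDP,\qquad\theta=\pi-\varphi,\qquad\sigma=\angle DTP\le\frac{\sin\varphi}{\rho-1}.
$$
The outward normal at $P$ makes the angle $\varphi+\sigma\in(0,\pi)$ with the line of sight from $P$. An attacker sliding clockwise at $P$ would therefore have heading $\psi^c=\varphi+\sigma-b(\varphi-\gamma)$. Attacker $A_1$ uses
$$
\psi_1=\max(\psi^c,0).
$$

Attacker $A_2$ first crosses behind $D$. Let $\delta=\min(\theta_0,\delta_0)$, so that $\delta^2\ge\sqrt\varepsilon$. Using (4), $A_2$ follows a prescribed relative path in the fixed frame. The path runs counterclockwise along the capture circle to bearing $\pi-\delta$, and then along the tangent until its second coordinate is $-4$. Its length is at most $\pi+5$, and its final first coordinate lies in $[-1-5\delta,-1]$. After this crossing, $A_2$ uses
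$$
\psi_2=\min(\gamma,0)-3/\rho .
$$
In each stage, these rules give differential equations that are locally Lipschitz in the state. They are therefore non-anticipative.

**Step 2: A stopping time.** Let $X(t)=\int_0^t(1-\cos\gamma)$ be the time that the defender has wasted. Set
$$
M=\varepsilon^{-1/2}\Lambda^{1/6},\qquad\rho_c=\varepsilon^{-1/2}\Lambda^{1/3},\qquad\zeta=\varepsilon^{1/2}\Lambda^{2/3}.
$$
Then $M=o(\rho_c)$ and $\rho_c=o(\rho_0)$. Let $t_*$ be the first time at which one of the following holds:
$$
\max(\xi_1,\xi_2)=1,\qquad\xi_1=-1,\qquad\Phi_1=-\zeta,\qquad X=M,\qquad\rho=\rho_c .
$$
We show that nobody is captured before $t_*$ and that only the first alternative can occur. Lemma 1(ii) then finishes the proof. All estimates below concern $[0,t_*]$.

Put $\bar\rho=\rho_0-\nu t$. Then $\rho=\bar\rho+\nu X=(1+o(1))\bar\rho$, so both $\rho$ and $t_*$ are at most $4/\varepsilon$. Since $\gamma^2\le C(1-\cos\gamma)$, integration and the Cauchy–Schwarz inequality give
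$$
\int_0^t\rho^{-j}\le C\rho(t)^{1-j}\ \ (j=2,3,4),\qquad\int_0^t|\gamma|\rho^{-j}=o\big(\rho(t)^{1-j}\big)\ \ (j=1,2).\tag{10}
$$
In particular, $\vartheta_D=o(1)$. From (1) and (3),
$$
\Phi_i\le\varepsilon'\rho,\qquad1-\cos\varphi\le1-\xi_1\le\varepsilon'\rho+\zeta.\tag{11}
$$

**Step 3: The motion of $A_1$.** Write $\dot P=\mathbf v+\omega_1\mathbf t_1$, where $\mathbf t_1$ is the clockwise unit tangent. Comparing components along the line of sight from $P$ gives
$$
\omega_1=g(\mathbf v\cdot\mathbf t_1)+\frac{\cos\psi_1-\cos\psi^c}{\sin(\varphi+\sigma)}\ge g(\mathbf v\cdot\mathbf t_1)\ge\varepsilon.\tag{12}
$$

If $\psi^c\ge0$, then $P$ and $A_1$ have the same lateral speed. If $\psi^c<0$, then $A_1$ has lateral speed zero, while the lateral speed $u$ of $P$ satisfies
$$
\cos(\varphi+\sigma)+u\sin(\varphi+\sigma)=\cos b(\varphi-\gamma)<\cos(\varphi+\sigma).
$$
So $u<0$ in that case. It follows that $\vartheta_1-\vartheta_D\ge\sigma$ at all times.

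Define
$$
\kappa=\max(\varphi+\sigma-b(\varphi),0)\le\sigma+\arccos\nu\le C\sqrt\varepsilon .
$$
Since $b$ is 1-Lipschitz, $\psi_1\le\kappa+|\gamma|$. By (10) and $\int\rho^{-1}\le C\Lambda$, we get $\vartheta_1-\vartheta_D=o(1)$. Thus $A_1$ is at least as far from $D$ as $P$ is, and is not captured.

Next,
$$
\theta(t)\ge\min(\theta_0,1)\ge\varepsilon^{1/4}.\tag{13}
$$
Indeed, when $\rho\ge1/\varepsilon$, (12) gives $\dot\theta=\omega_1-\nu\sin\gamma/\rho\ge0$. When $\rho\le1/\varepsilon$, (11) gives $\cos\varphi\ge-o(1)$, so $\theta\ge1$. This excludes the alternative $\xi_1=-1$ and shows that $\kappa\le\theta$.

We need three lower bounds on $\dot\Phi_1$:
$$
\dot\Phi_1\ge-\kappa\sin\gamma-\kappa^2/2\qquad\text{if }\gamma>0,\tag{14}
$$
$$
\dot\Phi_1\ge c\sqrt\varepsilon\,(1-\cos\gamma)-\kappa^2/2\qquad\text{if }\gamma\le0,\tag{15}
$$
$$
\dot\Phi_1\ge-C\varepsilon\Lambda^{1/3}\qquad\text{always.}\tag{16}
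$$

Bound (14) follows from (2) and $\psi_1\le\min(\gamma+\kappa,\pi)$.

For (15), note that $b(\varphi-\gamma)=\arccos(-\nu\cos(\theta+\gamma))$. If $-2\theta\le\gamma\le0$, this is at least $b(\varphi)$, so $\psi_1\le\kappa$ and (15) follows. If $\gamma<-2\theta$, the Lipschitz bound gives $\psi_1\le\kappa+|\gamma|-2\theta\le|\gamma|-\theta$. Then $\dot\Phi_1\ge1-\cos\theta\ge c\sqrt\varepsilon$ by (13).

For (16), the inequality $\omega_1\ge0$ gives $\cos\psi_1\ge\nu\cos(\gamma+\sigma)$. If $\dot\Phi_1<0$, then $|\gamma|<\psi_1\le\varphi+\sigma$. Using (11),
$$
-\dot\Phi_1\le\varepsilon+\sigma|\gamma|+\sigma^2/2\le\varepsilon+C\varphi^2/\rho\le C(\varepsilon+\zeta/\rho_c)\le C\varepsilon\Lambda^{1/3}.
$$

**Step 4: The integral of $\kappa^2$.** We claim that
$$
I:=\int_0^{t_*}\kappa^2\,dt\le\big(\tfrac14+o(1)\big)\varepsilon\Lambda+C\varepsilon\ln(2\pi/\theta_0).\tag{17}
$$

First consider times with $\varphi\ge\pi/2$. Then (11) gives $\rho\ge c/\varepsilon$, so $\sigma\le C\varepsilon$. Also $\varphi-b(\varphi)=b(\theta)-\theta\le\varepsilon\cot\theta$. Hence $\kappa\le C\varepsilon/\theta$. By (1), (3) and (9),
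$$
\theta^2/2\ge1+\xi_1=\Phi_1+2-\varepsilon'(\rho-1)\ge\varepsilon t-2\zeta .
$$
Together with (13), this bounds the contribution of these times by
$$
C\int_0^{4/\varepsilon}\frac{\varepsilon^2\,dt}{\max(\theta_0^2,\varepsilon t-2\zeta)}\le C\varepsilon\Big(\frac{\zeta}{\theta_0^2}+\ln\frac{2\pi}{\theta_0}\Big).
$$
Here $\zeta/\theta_0^2\le\Lambda^{2/3}=o(\Lambda)$.

Now let $\varphi\le\pi/2$. The mean value theorem gives
$$
b(\varphi)-\varphi\ge\frac{\varepsilon\cos\varphi}{\sin b(\varphi)}\ge\frac{\varepsilon\cos\varphi}{\sqrt{\varphi^2+2\varepsilon}}\ge0.\tag{18}
$$
So $\kappa^2\le\sigma^2\le C(\varepsilon/\rho+\zeta/\rho^2)$. Times with $\bar\rho$ outside $J=[\varepsilon^{-1/2}\Lambda,\ 1/(\varepsilon\Lambda)]$ therefore contribute $O(\varepsilon\ln\Lambda+\zeta/\rho_c)=o(\varepsilon\Lambda)$.

For $\bar\rho\in J$, (11) gives $\varphi\le(1+o(1))\sqrt{2\varepsilon\rho}=o(1)$. Then (18) yields
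$$
\kappa\le(1+o(1))\sqrt{\frac{2\varepsilon}\rho}-(1-o(1))\sqrt{\frac{\varepsilon}{2\rho}}=(1+o(1))\sqrt{\frac\varepsilon{2\rho}} .
$$
These times contribute at most $(\frac14+o(1))\varepsilon\Lambda$. This proves (17). In particular, $I\le Ch^2$.

**Step 5: The crossing is short.** Let $t_1$ be the end of the crossing, or $t_*$ if that is earlier. We claim that $t_1\le130/\sqrt\varepsilon$.

Consider times $t\le\min(t_1,130/\sqrt\varepsilon)$. At these times $|\vartheta_D|\le C/(\sqrt\varepsilon\rho_0)$, which is $o(\delta)$. If $\delta=\delta_0$, this holds because $\sqrt\varepsilon\rho_0\to\infty$. Otherwise $\theta_0<0.1$, so (9) gives $\rho_0\ge c/\varepsilon$, while $\delta\ge\varepsilon^{1/4}$.

The fixed-frame bearing $\alpha_1=\varphi-\vartheta_D$ of $P$ decreases at rate $\omega_1$ and stays in $[-1,\pi-\theta_0]$. The path of $A_2$ has an outward normal with direction $\alpha_2\in[\pi-\theta_0,\pi-\delta]$. Let $\mathbf t_2$ be its unit tangent and $\omega_2=g(\mathbf v\cdot\mathbf t_2)$ the relative speed of $A_2$.

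If $\mathbf v\cdot\mathbf t_1\le0$ or $\mathbf v\cdot\mathbf t_2\le0$, then $\omega_1+\omega_2\ge\sqrt\varepsilon$. Otherwise, the fixed-frame direction $\alpha$ of $\mathbf v$ can be taken in $(\alpha_1-\pi,\alpha_1)$, and it lies in $(\alpha_2,\alpha_2+\pi)$ modulo $2\pi$. Since $\alpha_1\le\alpha_2$, this forces $\alpha<\alpha_2-\pi\le-\delta$. Consequently,
$$
\psi^c=\varphi+\sigma-b(\alpha_1-\alpha)\le\alpha+\vartheta_D+\sigma+\arccos\nu\le-\delta/2 .
$$
Then (12) gives $\omega_1\ge1-\cos(\delta/2)\ge\sqrt\varepsilon/10$.

In all cases $\omega_1+\omega_2\ge\sqrt\varepsilon/10$. The integral of this sum is at most $(\pi+1)+(\pi+5)<13$, which proves the claim. By (16), $\Phi_1$ falls by at most $C\sqrt\varepsilon\Lambda^{1/3}=o(h)$ during the crossing.

**Step 6: The motion of $A_2$ after the crossing.** For $t\ge t_1$, split $X(t)-X(t_1)=X_+(t)+X_-(t)$ according to whether $\gamma>0$ or $\gamma\le0$. If $t_1=t_*$, both parts vanish and this step is not needed.

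At time $t_1$ we have $\xi_2\ge-1-5\delta_0-o(1)$. So (1) and (9) give $\Phi_2(t_1)\ge-B-5\delta_0-o(1)$. Afterwards,
$$
\dot\Phi_2\ge(1-\cos\gamma)\mathbf 1_{\gamma>0}-3|\gamma|/\rho-5/\rho^2 .
$$
By (10), $\Phi_2\ge X_+-B-6\delta_0$. Together with (11), this gives
$$
X_+(t)\le B+6\delta_0+\varepsilon'\rho(t)\le C.\tag{19}
$$
It also gives $|\xi_2|\le C$ by (1). Since $\varepsilon\le4/\rho$, we obtain $1/\rho_2=\nu/\rho+O(\rho^{-2})$.

To check safety, let $\chi=\vartheta_D-\vartheta_2$. At $t_1$ it equals $(4+o(1))/\rho$. With $\gamma_-=\min(\gamma,0)$,
$$
\dot\chi=\frac{\nu(\sin\gamma-\sin\gamma_-)}\rho+\frac{3\nu\cos\gamma_-}{\rho^2}+O\Big(\frac{|\gamma|}{\rho^2}+\frac1{\rho^3}\Big).
$$
The first term is nonnegative, and the second is at least $\frac d{dt}(3/\rho)$. By (10), $\chi\ge(3-o(1))/\rho$ and $\chi=o(1)$. The distance from $A_2$ to $D$ is thus at least $\rho\sin\chi>1$.

**Step 7: The remaining alternatives.** Integrate (14) and (15), using Step 5 and $\sin^2\gamma\le2(1-\cos\gamma)$. At time $t_*$, the Cauchy–Schwarz inequality gives
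$$
\Phi_1\ge\Phi_0-\sqrt{2X_+I}-o(h)+c\sqrt\varepsilon\,X_-.\tag{20}
$$

By (17) and (19), $\Phi_1\ge-Ch>-\zeta$. This excludes $\Phi_1=-\zeta$.

Since $\Phi_1\le C$ by (11), inequality (20) also gives $X_-\le C/\sqrt\varepsilon$. Hence $X\le2t_1+X_++X_-\le C/\sqrt\varepsilon<M$. This excludes $X=M$.

Finally, suppose $\rho(t_*)=\rho_c$. Then $X_+\le B+7\delta_0$. We have $B\ln(2\pi/\theta_0)\le C$ and $\ln(2\pi/\theta_0)\le\Lambda$, so (17) yields
$$
\sqrt{2X_+I}\le\sqrt{B/2+C\delta_0}\;h\le\big(\sin(\theta_0/2)+\sqrt{C\delta_0}\big)h .
$$
Choose $\delta_0$ so that $\sqrt{C\delta_0}\le\eta/2$. Then (20) gives $\Phi_1\ge(\eta/2-o(1))h$. But (11) gives $\Phi_1\le\varepsilon'\rho_c=o(h)$, a contradiction.

Therefore $\max(\xi_1,\xi_2)=1$ at time $t_*$. ∎

### C. Barrier and Value of Blocking

For fixed $\theta\in(0,\pi)$ and $\rho$ of order $1/\varepsilon$, (1) and (3) give $\Phi=\varepsilon\rho-1-\cos\theta+O(\varepsilon)$. Theorems 2 and 3 thus locate the barrier as stated in Section I. They also determine the value of blocking over all initial states, in contact or not.

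**Theorem 4 (Value of Blocking).** *As $\nu\to1$, uniformly in $m\ge2$,*
$$
G_m(\nu)\sim G_{\rm open}(\nu)\sim\sqrt{(1-\nu)\ln\frac1{1-\nu}} .
$$

*Proof.* A fixed path that beats every attacker path also beats every team. Hence $G_{\rm open}\le G_m\le G_2$. Lemma 1(iii) and Theorem 3 give $G_2\le(1+o(1))h$. Theorem 2, with $\theta$ arbitrarily close to $\pi$, gives $G_{\rm open}\ge(1-o(1))h$. ∎

## VI. Comparison

We compare Theorem 4 with two benchmarks. The straight run was studied in [10] and the one-attacker game in [9]. We include short proofs of the estimates we need, to keep the comparison self-contained.

**Proposition 1 (Straight Run).** *For every $\nu$, $G_{\rm line}=2(E(\nu)-1)/(1+\nu)$. This is asymptotic to $\varepsilon\Lambda/2$ as $\nu\to1$.*

*Proof.* By Theorem 1 and (7), the value is attained in a collinear contact state. For the upper bound, Lemma 1(iii) reduces the problem to contact states. By (4), an attacker slides to the front of the disk in time
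$$
k^{-2}\int_\theta^\pi(S(x)+\nu\sin x)\,dx .
$$
If the straight run wins, Lemma 1(ii) shows that $(\rho-1)/\nu$ is at most this time. Then (1) and (3) give
$$
\Phi\le\frac1{1+\nu}\int_\theta^\pi(S(x)-\sin x)\,dx\le\frac{2(E(\nu)-1)}{1+\nu}.
$$
The last claim follows from the classical expansion $E(\nu)-1\sim\frac12k^2\ln(1/k)$. ∎

**Proposition 2 (One Attacker).** *From a collinear contact state, the defender beats a single attacker if*
$$
\rho<1+\frac{2\nu(\pi/2+\nu)}{1-\nu^2}.
$$
*Consequently, $G_1(\nu)\ge(\pi-2)/(1+\nu)>1/2$.*

*Proof.* Let $\mathbf y=\mathbf x_A-\mathbf x_D$ and $\mathbf z=\mathbf x_D-\nu^2\mathbf x_A$. The point $\mathbf z/k^2$ is the center of the Apollonius circle. Expanding squares gives $\|\dot{\mathbf z}\|=\nu\|\dot{\mathbf y}\|$.

Initially $\mathbf y$ is a unit vector $\mathbf e$, and $\mathbf z=z\mathbf e$ with $z=k^2\rho-\nu^2<1+\nu\pi$. If $z\le0$, then $\Phi<0$ and the defender wins. Otherwise, the defender chooses $\mathbf v$ so that $\dot{\mathbf z}=\mathbf v-\nu^2\mathbf a$ points along $-\mathbf e$. This is possible because $\nu^2<\nu$, and it makes $z$ decrease at rate at least $\nu\varepsilon$. Once $z=0$, we have $\rho=\nu^2\|\mathbf x_A\|$, so $\Phi<0$.

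To reach $T$ earlier, the attacker needs $\mathbf y=-z\mathbf e$ with $z\ge1$. Then $\mathbf y$ has traveled at least $\pi$ around the unit disk. So $z$ has fallen by at least $\nu\pi$ and is below $1$, a contradiction.

The defender does not need the attacker's current heading. It can apply the same rule to the attacker's path delayed by a small time $\Delta$, with that path extended radially outward before time $0$. This changes the estimates by $O(\Delta)$, which the strict inequality absorbs. The delayed rule is well defined against every non-anticipative attacker strategy. The bound on $G_1$ follows from (1) with $\xi=-1$. ∎

The range in Proposition 2 is $\rho^*(1)$ with $E(\nu)$ replaced by $\pi/2$. Since $E(\nu)<\pi/2$, a second attacker strictly shrinks the defender's winning region for every $\nu$. The table evaluates the ranges for collinear contact states.

| $\nu$ | Race alone | $m\ge2$ (Theorem 1) | $m=1$ (lower bound) |
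|---|---|---|---|
| 0.50 | 3 | 3.62 | 3.76 |
| 0.75 | 7 | 8.09 | 8.96 |
| 0.90 | 19 | 20.63 | 24.41 |
| 0.99 | 199 | 201.83 | 255.79 |

## VII. Conclusion

Against two attackers that start together, no defender strategy has a greater maximum range than the straight run. As the speed ratio tends to one, the time gained by blocking falls from a constant multiple of $r$ to $(1+o(1))\,r\sqrt{\varepsilon\ln(1/\varepsilon)}$. To this order, further attackers add nothing, and the defender gains nothing by observing them. We have not determined the full two-attacker barrier for fixed $\nu$, nor treated attackers that start from different points.
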